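# Weakly Independent Preorders on Possibilistic Lotteries: How long can a strict ranking be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary possibilistic utility (PU) is weakly independent and respects the max-min reduction of compound lotteries, but it takes only $2k+1$ values on a scale with $k$ positive degrees. We ask how many lotteries can be strictly ranked in a chain once continuity and completeness are dropped. We keep reduction, transitivity, weak independence, qualitative monotonicity and a total order on the $m+1\geq 3$ consequences. For fixed $k$, the maximum is $(2+o(1))\,m^k/k!$. For fixed $m$, it is $\Theta(k^{\lceil m/2\rceil})$. For $m=k$, it is exponential in $k$. The lower bounds come from a new and explicit family of partial preorders.

## 1 INTRODUCTION

Possibility theory allows decisions to be compared when uncertainty and preferences are known only on ordinal scales. A criterion designed for this setting should separate many alternatives. It should also be usable in sequential problems, where improving one part of a plan must leave the whole plan at least as good. The second requirement is called weak independence. The two are hard to reconcile, because the max and min operators that reduce a compound lottery to a simple one erase much information.

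The optimistic and pessimistic utilities of Dubois and Prade (1995) were unified by Giang and Shenoy (2001) into the binary possibilistic utility (PU). Weng (2005) axiomatized PU by means of weak independence and measured its coarseness by counting its values. On a scale with $k$ positive degrees there are $2k+1$ of them, and lexicographic aggregations such as that of Dubois et al. (2000) have at most $(k+1)^2$. To go further, he changed the reduction rule. The refinements of Fargier and Sabbadin (2003) and Ben Amor et al. (2019) also use more information than the reduced lottery contains. Among the criteria that keep the reduction rule, possibilistic Choquet integrals violate weak independence and likely dominance is not transitive (Fargier et al. (2011)). Further ordinal criteria for sequential problems, based on uninorms, are due to Fargier and Guillaume (2020).

When $k=1$, lotteries are sets. Axioms of the independence type then tend to make a set equivalent to the pair of its extreme elements (Arrow and Hurwicz (1972); Kannai and Peleg (1984)), and some impossibility results disappear for incomplete relations (see Maly (2021)). The ordered semilattices that underlie the complete case are described by Devillet and Teheux (2018).

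This paper determines how far Weng's count can be raised without changing the reduction rule and without losing weak independence. We consider preorders, complete or not, that respect a total order on $m+1\geq3$ consequences and rank the canonical lotteries as PU does. The *height* of a preorder is the number of terms in its longest strict chain. For a complete preorder, this is the number of equivalence classes. Let $H(m,k)$ be the largest possible height. Cut-by-cut dominance has height $2km+1$, and the argument on extreme elements gives $H(m,k)\leq\binom{m+2k}{2k}$. We know of no better published bound in either direction. We prove that

$$H(m,k)\sim \frac{2m^k}{k!}\ \ (k\text{ fixed}),\qquad H(m,k)=\Theta\big(k^{\lceil m/2\rceil}\big)\ \ (m\text{ fixed}),\qquad H(k,k)=2^{\Theta(k)}.$$

The upper bounds hold for complete and incomplete preorders alike. The lower bounds use incomplete ones.

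Section 2 presents the axioms, and Section 3 reduces lotteries to the ends of their cuts. The upper bounds are proved in Section 4. Section 5 introduces the criteria that give the lower bounds, and Section 6 uses them to break ties of PU. Section 7 lists open questions.

## 2 WEAKLY INDEPENDENT CRITERIA

Let $X=\{0,1,\ldots,m\}$, with $m\geq2$, be the set of consequences, listed from the worst $\underline{x}=0$ to the best $\overline{x}=m$. Let $V=\{0=v_0<v_1<\cdots<v_k=1\}$, with $k\geq1$, be the scale of uncertainty. We write $\vee$ and $\wedge$ for max and min. A lottery is a function $\pi:X\to V$ that reaches the value 1, and $\Pi(X)$ is the set of lotteries. A consequence is identified with the lottery that yields it for sure.

Throughout the paper, a mixture with weights $\lambda\vee\mu=1$ is identified with a simple lottery:

$(R)$ (Reduction) $[\lambda/\pi,\mu/\rho](x)=(\lambda\wedge\pi(x))\vee(\mu\wedge\rho(x))$.

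We write $\pi\precsim\pi'$ when $\pi'$ is at least as good as $\pi$. The asymmetric and symmetric parts of $\precsim$ are $\prec$ and $\sim$. The first three axioms below carry the same labels as in Weng (2005).

$(B1)$ (Preorder) $\precsim$ is reflexive and transitive.

$(B2)$ (Qualitative monotonicity) $[\lambda/\overline{x},\mu/\underline{x}]\precsim[\lambda'/\overline{x},\mu'/\underline{x}]\iff\lambda\leq\lambda'$ and $\mu\geq\mu'$.

$(C3)$ (Weak independence) $\pi\precsim\pi'\Rightarrow[\lambda/\pi,\mu/\rho]\precsim[\lambda/\pi',\mu/\rho]$.

$(O)$ (Ordered consequences) For $x,y\in X$, $x\leq y\Rightarrow x\precsim y$.

A relation on $\Pi(X)$ that satisfies these four axioms is called *admissible*. Its height is the largest $N$ for which there is a chain $\pi_1\prec\cdots\prec\pi_N$. We denote by $H(m,k)$ the largest height of an admissible relation.

The main example is PU. Let $U_V=\{\langle\lambda,\mu\rangle\in V^2:\lambda\vee\mu=1\}$, totally ordered as in $(B2)$. Let $u=\langle u^+,u^-\rangle:X\to U_V$ be a basic utility assignment. We always take $u$ nondecreasing, with $u(\underline{x})=\langle0,1\rangle$ and $u(\overline{x})=\langle1,0\rangle$. Then

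$$PU(\pi)=\Big\langle\bigvee_x\big(\pi(x)\wedge u^+(x)\big),\ \bigvee_x\big(\pi(x)\wedge u^-(x)\big)\Big\rangle .$$

Each component of PU commutes with max-min mixtures, so PU is admissible. Conversely, an admissible relation is represented by PU as soon as it satisfies the continuity axiom, which requires each consequence to be equivalent to a canonical lottery $[\lambda/\overline{x},\mu/\underline{x}]$ (Giang and Shenoy (2001); Weng (2005), Theorem 1). We are therefore removing continuity, together with the completeness that it entails.

## 3 PROFILES AND DOMINANCE

For a *level* $j\in\{1,\ldots,k\}$, let $l_j(\pi)$ and $r_j(\pi)$ be the least and the greatest element of the cut $\{x:\pi(x)\geq v_j\}$. We call them the *left end* and the *right end* of level $j$. These $2k$ coordinates form the *profile* of $\pi$:

$$0\leq l_1\leq\cdots\leq l_k\leq r_k\leq\cdots\leq r_1\leq m. \tag{1}$$

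Every sequence of integers satisfying (1) is the profile of a lottery.

We write $\pi\trianglelefteq\pi'$ if each coordinate of $\pi$ is at most the same coordinate of $\pi'$. This *dominance* relation is the usual order on fuzzy intervals (Ramík and Římánek (1985)). We write $\pi\subseteq\pi'$ if $[l_j(\pi),r_j(\pi)]\subseteq[l_j(\pi'),r_j(\pi')]$ for all $j$.

For $0\leq j\leq k$, put $\pi\oplus_j\rho=[1/\pi,v_j/\rho]$, and write $\oplus$ for $\oplus_k$. At the levels up to $j$, this operation takes the smaller of the two left ends and the larger of the two right ends. At the other levels it keeps the ends of $\pi$. Axiom $(C3)$ makes it monotone for $\precsim$ in both arguments.

In this section and the next, $\precsim$ is only assumed to satisfy $(B1)$, $(C3)$ and $(O)$. The first lemma is a cut-by-cut version of the classical argument on extreme elements.

**Lemma 1** *If $\pi\trianglelefteq\pi'$ then $\pi\precsim\pi'$.*

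**Proof.** Let $\pi'(x)=v_j>0$ and $y=l_j(\pi)$. Then $y\leq l_j(\pi')\leq x$. Hence any lottery $\sigma$ with $\sigma(y)\geq v_j$ satisfies $\sigma=\sigma\oplus_jy\precsim\sigma\oplus_jx$. Starting from $\sigma=\pi$ and treating each such $x$ in turn, we get $\pi\precsim\pi\oplus\pi'$.

Now let $\pi(x)=v_j>0$ and $y=r_j(\pi')\geq x$. Any $\sigma$ with $\sigma(y)\geq v_j$ satisfies $\sigma\oplus_jx\precsim\sigma\oplus_jy=\sigma$. Starting from $\sigma=\pi'$, we get $\pi\oplus\pi'\precsim\pi'$. ∎

Lotteries with the same profile are thus equivalent, and until the end of Section 5 we identify them. Dominance is itself admissible, and its height is $2km+1$. We will often use the following rule:

$$\pi\subseteq\sigma\subseteq\tau\ \text{ and }\ \pi\sim\tau\quad\Rightarrow\quad\sigma\sim\pi. \tag{2}$$

It holds because $\sigma=\pi\oplus\sigma\sim\tau\oplus\sigma=\tau$.

A *walk* is a sequence of profiles $\pi_0\precsim\pi_1\precsim\cdots$ in which consecutive terms differ in one coordinate, by one unit.

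**Lemma 2** *If $\pi\precsim\pi'$, there is a walk from $\pi$ to $\pi'$.*

**Proof.** Let $\sigma=\pi\oplus\pi'$. By $(C3)$, $\pi\precsim\sigma\precsim\pi'$. Let $\tau$ have the left ends of $\pi$ and the right ends of $\sigma$. Let $\tau'$ have the left ends of $\sigma$ and the right ends of $\pi'$. Then

$$\tau=\pi\oplus\tau\precsim\sigma\oplus\tau=\sigma=\sigma\oplus\tau'\precsim\pi'\oplus\tau'=\tau'.$$

Moreover $\pi\trianglelefteq\tau$, $\tau'\trianglelefteq\tau$ and $\tau'\trianglelefteq\pi'$. By Lemma 1, all the profiles between $\tau'$ and $\tau$ for $\trianglelefteq$ are equivalent.

Any two profiles $\alpha\trianglelefteq\beta$ are joined by unit increases: repeatedly raise the last coordinate, in the listing (1), at which they differ. We can therefore go up from $\pi$ to $\tau$, down to $\tau'$, and up to $\pi'$. ∎

If $\tau=\tau'$ in this proof, then $\pi\trianglelefteq\pi'$. So any comparison that goes beyond dominance forces a tie between two distinct profiles. A long ranking has to be built in such a way that these ties do not destroy it.

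## 4 LIMITATIONS OF WEAKLY INDEPENDENT CRITERIA

Fix a walk. Its step $s$ goes from $\pi_s$ to $\pi_{s+1}$, and it is *strict* if $\pi_s\prec\pi_{s+1}$. The level of a step is that of the coordinate it modifies. By Lemma 1, a step that lowers a coordinate is never strict. A strict step that raises $l_j$ from $x-1$ to $x$ is called a *strict left step* with *target* $x$. Strict right steps are defined in the same way with $r_j$.

A coordinate can fall back without loss and then rise strictly again. The next two lemmas show what must happen in the meantime.

**Lemma 3** *Between two strict left steps of level $j$ and target $x$, there is a strict left step of level less than $j$ and target less than $x$.*

**Proof.** Let $t_0$ be the later of the two steps. Let $s_0$ be the last step before $t_0$ that lowers $l_j$ from $x$ to $x-1$. It lies between the two given steps. From $\pi_{s_0+1}$ to $\pi_{t_0}$ we have $l_i\leq l_j<x$ for all $i<j$. It is thus enough to find a strict left step of level less than $j$ between $s_0$ and $t_0$.

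Assume there is none. Let $t\leq t_0$ be the first strict left step of level at most $j$ after $s_0$. It has level $j$ and a target $z\leq x$. Some step $s$ with $s_0\leq s<t$ lowers $l_j$ from $z$ to $z-1$. None of the steps $s,\ldots,t-1$ is a strict left step of level at most $j$.

We claim that for every $i\leq j$ and every profile $\sigma$,

$$\sigma\oplus_i\pi_t=\sigma\quad\Rightarrow\quad\sigma\oplus_i\pi_p\sim\sigma\ \text{ for all } s\leq p\leq t. \tag{3}$$

We use downward induction on $p$, starting from $p=t$.

Case 1: step $p$ is not strict, or its level exceeds $i$. Then $\sigma\oplus_i\pi_p\sim\sigma\oplus_i\pi_{p+1}\sim\sigma$.

Case 2: step $p$ is strict and has level at most $i$. Then it is a right step, so $\sigma\subseteq\sigma\oplus_i\pi_p\subseteq\sigma\oplus_i\pi_{p+1}$, and (2) applies.

This proves (3). We now have

$$\pi_{t+1}\ \sim\ \pi_{t+1}\oplus_{j-1}\pi_s\ \precsim\ \pi_{t+1}\oplus_j\pi_s\ \sim\ \pi_{t+1}\oplus_j\pi_{s+1}\ =\ \pi_t\oplus_j\pi_{s+1}\ \sim\ \pi_t .$$

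The first relation is (3) with $i=j-1$, since $\pi_t$ and $\pi_{t+1}$ agree below level $j$. The second is Lemma 1: as $l_j(\pi_s)=l_j(\pi_{t+1})=z$, only $r_j$ can change, and it cannot decrease. The third follows from $\pi_s\sim\pi_{s+1}$. The equality holds because $l_j(\pi_{s+1})=z-1$. The last relation is (3) with $i=j$. Hence $\pi_{t+1}\precsim\pi_t$, which contradicts the strictness of step $t$. ∎

**Lemma 4** *Between two strict left steps of level $j$ and target $x$, there is a strict right step with target greater than $x$.*

**Proof.** Let $s$ be the earlier of the two steps, and let $t$ be the first step after $s$ that lowers $l_j$ to $x-1$. From $\pi_{s+1}$ to $\pi_t$, every right end is at least $l_j\geq x$. It is thus enough to find a strict right step between $s$ and $t$.

Assume there is none, and put $\sigma=\pi_{s+1}$. By induction, $\sigma\oplus\pi_p\sim\sigma$ for $s+1\leq p\leq t+1$. Indeed, a step that is not strict preserves this property by $(C3)$. A strict left step gives $\sigma\subseteq\sigma\oplus\pi_{p+1}\subseteq\sigma\oplus\pi_p$, and so preserves it by (2).

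Since $l_j(\pi_{t+1})=x-1$, we have $\sigma\subseteq\pi_s\subseteq\sigma\oplus\pi_{t+1}$. Then (2) gives $\pi_s\sim\pi_{s+1}$, a contradiction. ∎

We can now bound the height.

**Theorem 1** *Let $h=\lceil m/2\rceil$. Under Condition $(R)$, a relation on $\Pi(X)$ that satisfies Axioms $(B1)$, $(C3)$ and $(O)$ has height at most*

$$\min\left\{\,2\binom{m+k}{k}-1,\ \ (m+2)\binom{h+k}{k}\right\}.$$

**Proof.** By Lemma 2, a strict chain with $N$ terms can be extended to a walk with at least $N-1$ strict steps. For $x,j\geq0$, let $S(x,j)$ be one plus the number of strict left steps with target at most $x$ and level at most $j$. Thus $S(0,j)=S(x,0)=1$.

By Lemma 3, at most $S(x-1,j-1)$ strict left steps have target $x$ and level $j$. By induction,

$$S(x,j)\leq1+\sum_{z=0}^{x-1}\sum_{i=0}^{j-1}S(z,i)\leq1+\sum_{z=0}^{x-1}\sum_{i=0}^{j-1}\binom{z+i}{i}=\binom{x+j}{j}. \tag{4}$$

Now replace each consequence $x$ by $m-x$, reverse the preference relation and read the walk backwards. The three axioms are preserved. A strict right step with target $y$ becomes a strict left step with target $m-y+1$. By (4), the original walk therefore has at most $\binom{m-x+k}{k}-1$ strict right steps with target greater than $x$. In particular, each side has at most $\binom{m+k}{k}-1$ strict steps. This gives the first bound.

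For the second bound, let $d=m-h$. By Lemma 4 and the previous paragraph, at most $\binom{m-x+k}{k}$ strict left steps have target $x$ and a given level. We use this for $x>h$, and (4) for the other targets. The number of strict left steps is then at most

$$\binom{h+k}{k}-1+k\sum_{y=0}^{d-1}\binom{y+k}{k}=\binom{h+k}{k}-1+\frac{kd}{k+1}\binom{d+k}{k}\leq(d+1)\binom{h+k}{k}-1.$$

By symmetry the same holds for right steps, and $2(d+1)\leq m+2$. ∎

## 5 DOMINANCE RELATIVE TO A REFERENCE

Dominance requires an improvement at every level, so no coordinate can fall back along a dominance chain. To obtain longer chains, we compare the cuts from the widest to the narrowest and allow the comparison to stop early. It stops once one of the two lotteries spreads beyond a fixed reference profile. The coordinates that were not examined may then fall back, like the last digits of a counter after a carry.

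A *scanning order* $c_1,\ldots,c_{2k}$ is one of the two lists

$$l_1,r_1,l_2,r_2,\ldots,l_k,r_k\qquad\text{and}\qquad r_1,l_1,r_2,l_2,\ldots,r_k,l_k.$$

We use the first unless otherwise stated. Let $f$ be a profile, called the *reference*. A lottery $\pi$ *fits* $f$ at $l_j$ if $l_j(\pi)\geq l_j(f)$. It fits $f$ at $r_j$ if $r_j(\pi)\leq r_j(f)$. We define $\pi\precsim_f\pi'$ to mean that, for every $p$,

$$\pi\text{ and }\pi'\text{ both fit } f \text{ at } c_1,\ldots,c_{p-1}\quad\Rightarrow\quad c_p(\pi)\leq c_p(\pi').$$

**Lemma 5** *The relation $\precsim_f$ satisfies Axioms $(B1)$, $(C3)$ and $(O)$, and it ranks the consequences strictly.*

**Proof.** The relation contains dominance, and $c_1$ is always compared. This gives reflexivity and the statements about consequences.

For transitivity, let $\pi\precsim_f\pi'\precsim_f\pi''$, and assume that $\pi$ and $\pi''$ fit $f$ at $c_1,\ldots,c_{p-1}$. Let $i\leq p$. If $\pi'$ fits $f$ at $c_1,\ldots,c_{i-1}$, then $c_i(\pi)\leq c_i(\pi')\leq c_i(\pi'')$. When $i<p$, it follows that $\pi'$ fits $f$ at $c_i$ too. By induction on $i$, we reach $c_p(\pi)\leq c_p(\pi'')$.

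For $(C3)$, let $\pi\precsim_f\pi'$, $\sigma=[v_a/\pi,\mu/\rho]$ and $\sigma'=[v_a/\pi',\mu/\rho]$. Assume that $\sigma$ and $\sigma'$ fit $f$ at $c_1,\ldots,c_{p-1}$.

Case 1: the level of $c_p$ exceeds $a$. Then $c_p(\sigma)=c_p(\sigma')$.

Case 2: $c_1,\ldots,c_p$ have level at most $a$. At these levels, the cuts of $\pi$ and $\pi'$ are contained in those of $\sigma$ and $\sigma'$ respectively. So $\pi$ and $\pi'$ fit $f$ at $c_1,\ldots,c_{p-1}$, and $c_p(\pi)\leq c_p(\pi')$. The mixture either leaves these two numbers unchanged, or takes their minimum (for a left end) or their maximum (for a right end) with $c_p(\rho)$. Hence $c_p(\sigma)\leq c_p(\sigma')$. ∎

The terms of the chain will themselves serve as references. A *ladder* is a sequence of profiles $\pi_1,\ldots,\pi_N$, with $\pi_s\neq\pi_{s+1}$ for all $s<N$, that satisfies the following conditions.

$(L1)$ (Progress) The vectors $(l_1,\ldots,l_k)$ and $(r_1,\ldots,r_k)$ are both lexicographically nondecreasing along the sequence.

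$(L2)$ (Carry) If a coordinate decreases from $\pi_s$ to $\pi_{s+1}$, then some left end and some right end, both scanned before it, also change.

$(L3)$ (Interior) $l_k(\pi_s)<m$ and $r_k(\pi_{s+1})>0$ for all $s<N$.

Let $PU_0$ be the binary utility in which all consequences other than $\underline{x}$ and $\overline{x}$ have value $\langle1,1\rangle$. To a sequence of references $\pi_1,\ldots,\pi_N$, each with its scanning order, we associate the criterion

$$\pi\precsim\pi'\iff PU_0(\pi)\leq PU_0(\pi')\ \text{ and }\ \pi\precsim_{\pi_t}\pi'\text{ for all } t. \tag{5}$$

This criterion is always admissible. Axioms $(B1)$, $(C3)$ and $(O)$ are preserved by intersection. In $(B2)$, the implication from right to left follows from Lemma 1, and the converse follows from the condition on $PU_0$.

**Lemma 6** *In a ladder, $\pi_s\precsim_{\pi_t}\pi_{s+1}$ for all $s<N$ and all $t$. Moreover the ladder is a strict chain for the criterion (5).*

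**Proof.** Suppose that $c_p$ decreases from $\pi_s$ to $\pi_{s+1}$. We must show that one of these two profiles fails to fit $\pi_t$ before $c_p$. Let $L$ and $R$ be the lists of the left ends and of the right ends among $c_1,\ldots,c_{p-1}$. By $(L1)$, both are lexicographically nondecreasing along the ladder. By $(L2)$, both increase strictly from $\pi_s$ to $\pi_{s+1}$.

Case 1: $t\leq s$. Then $R(\pi_{s+1})>_{lex}R(\pi_t)$, so $\pi_{s+1}$ fails to fit $\pi_t$ at some coordinate of $R$.

Case 2: $t>s$. Then $L(\pi_s)<_{lex}L(\pi_t)$, so $\pi_s$ fails to fit $\pi_t$ at some coordinate of $L$.

This proves the first statement. By $(L3)$, $PU_0(\pi_s)\leq\langle1,1\rangle\leq PU_0(\pi_{s+1})$. Thus $\pi_s\precsim\pi_{s+1}$.

Finally, consider the first scanned coordinate at which $\pi_s$ and $\pi_{s+1}$ differ. It increases by $(L1)$, and both profiles fit $\pi_s$ before it. Hence $\pi_{s+1}\precsim_{\pi_s}\pi_s$ is false. ∎

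Two simple counters give bounds for all values of the parameters.

**Theorem 2** *For $m\geq2$, $k\geq1$ and $h=\lceil m/2\rceil$,*

$$H(m,k)\geq\max\left\{\big(\lfloor m/k\rfloor+1\big)^k,\ \big(\lfloor k/h\rfloor+1\big)^h\right\}.$$

*Consequently $H(k,k)=2^{\Theta(k)}$, and $H(m,k)=\Theta(k^{h})$ for fixed $m$ as $k\to\infty$.*

**Proof.** By Lemma 6, it is enough to build ladders of these two lengths.

For the first, let $d=\lfloor m/k\rfloor$. List the words $w\in\{0,\ldots,d\}^k$ in lexicographic order, and associate with $w$ the profile

$$l_j=w_1+\cdots+w_j,\qquad r_j=l_j+m-jd. \tag{6}$$

It satisfies (1) since $kd\leq m$. If two consecutive words first differ at position $j$, then the levels below $j$ are unchanged, and both $l_j$ and $r_j$ increase. This gives $(L1)$ and $(L2)$. Only the last word can have $l_k=m$, and only the first can have $r_k=0$. This gives $(L3)$.

For the second, let $d=\lfloor k/h\rfloor$ and list the words $w\in\{0,\ldots,d\}^h$ in lexicographic order. For $1\leq p\leq h$, group $p$ consists of the levels $j=(p-1)d+i$ with $1\leq i\leq d$. At such a level, put

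$$l_j=p-1+\mathbf 1[i>d-w_p],\qquad r_j=\max\{h,\ m-p+\mathbf 1[i\leq w_p]\},$$

where $\mathbf 1[\cdot]$ is 1 if the condition holds and 0 otherwise. For $j>hd$, put $l_j=r_j=h$. This defines a profile with $l_k\leq h\leq r_k$. Since $0<h<m$, $(L3)$ holds.

Suppose that two consecutive words first differ at position $p$. The groups before $p$ are unchanged. In group $p$, one left end increases and nothing decreases. If $p<h$, then $m-p\geq h$, so one right end of group $p$ increases as well. If $p=h$, no coordinate decreases at any level. This gives $(L1)$ and $(L2)$.

The two growth rates follow by combining these bounds with Theorem 1. ∎

**Example 1** *Let $m=4$ and $k=2$ in (6). The word $02$ has support $\{0,1,2\}$ and most plausible consequence 2. The next word, $10$, has support $\{1,2,3\}$ and most plausible consequence 1. Dominance does not compare these lotteries. No reference has a support that contains both supports, so level 2 is never scanned, and the second lottery is strictly preferred.*

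*Now take the scale $\{0,0.1,\ldots,1\}$ used by Weng (2005), with 21 consequences, as many as $U_V$ has elements. PU has height 21, its lexicographic variants have height at most 121, and dominance has height 401. The criterion (5) built on (6) has height at least $3^{10}=59049$.*

For fixed $k$, the ladder (6) has about $m^k/k^k$ terms, whereas Theorem 1 allows about $2m^k/k!$. The loss arises because the left ends travel as far as the right ends, although they are only needed to signal the carries. To close the gap, we read a single word in two ways. The right ends read it in blocks of $k$ digits, and the left ends in blocks of $k-1$ digits. The left ends then occupy a negligible part of $X$.

**Theorem 3** *Let $q=\lceil m^{1/k}\rceil$ and $g=kq^{k-1}$. If $2g\leq m$, then*

$$2\binom{m-2g+k}{k}\ \leq\ H(m,k)\ \leq\ 2\binom{m+k}{k}-1 .$$

*Consequently, for fixed $k$ and $m\to\infty$,*

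$$H(m,k)=\frac{2m^k}{k!}\Big(1+O\big(m^{-1/k}\big)\Big).$$

**Proof.** The upper bound is in Theorem 1. For the lower bound, we build a ladder and join it to its mirror image.

Consider the integer sequences $m-2g\geq a_1\geq\cdots\geq a_k\geq0$. There are $\binom{m-2g+k}{k}$ of them. As $a_j<q^k$, each $a_j$ can be written with $k$ digits in base $q$, most significant digit first. Concatenate these blocks into a word of $k^2$ digits. Cut the first $k(k-1)$ digits of this word into $k$ short blocks of $k-1$ digits, and let $b_1,\ldots,b_k$ be their values (with $b_1=0$ if $k=1$). Put

$$l_j=(j-1)q^{k-1}+b_j,\qquad r_j=g+a_j .$$

Since $0\leq b_j<q^{k-1}$, we have

$$0\leq l_1\leq\cdots\leq l_k<g\leq r_k\leq\cdots\leq r_1\leq m-g. \tag{7}$$

Let $A$ be the sequence of these profiles, in the lexicographic order of their words. It satisfies $(L1)$ by construction and $(L3)$ by (7). To check $(L2)$, suppose that two consecutive words first differ at digit $p$, which belongs to $a_j$.

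Case 1: $j=k$. Then $p>k(k-1)$, so only $r_k$ changes, and it increases.

Case 2: $j<k$. Then
$$(j-1)(k-1)\leq(j-1)k<p\leq jk\leq(j+1)(k-1).$$
So digit $p$ belongs to $b_i$, where $i=j$ or $i=j+1$. The coordinates $l_i$ and $r_j$ both increase. They are adjacent in the scanning order, and no coordinate before them changes. Any coordinate that decreases is therefore scanned after both.

Thus $A$ is a ladder. Let $A'$ be obtained from $A$ by replacing each consequence $x$ by $m-x$ and reversing the sequence. It is a ladder for the second scanning order. By (7),

$$l_1<g\ \text{ and }\ r_1\leq m-g\ \text{ on } A,\qquad l_1\geq g\ \text{ and }\ r_1>m-g\ \text{ on } A'. \tag{8}$$

Consider the criterion (5) whose references are the terms of $A$, with the first scanning order, and the terms of $A'$, with the second. We show that $A$ followed by $A'$ is a strict chain. Along this sequence, $PU_0$ is constantly $\langle1,1\rangle$, and $l_1$ and $r_1$ are nondecreasing.

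Let $\pi,\pi'$ be consecutive terms and $f$ a reference. If all three lie in the same ladder, then $\pi\precsim_f\pi'$ by Lemma 6. Otherwise one of $\pi,\pi'$ lies in the ladder that does not contain $f$. By (8), this term fails to fit $f$ at $r_1$ if $f\in A$, and at $l_1$ if $f\in A'$. Only coordinates of level 1 are then compared, so again $\pi\precsim_f\pi'$.

Inside each ladder, the preferences are strict by Lemma 6. At the junction both $l_1$ and $r_1$ increase, so the preference is strict there too. This proves the lower bound. The asymptotic formula follows from $g=O(m^{1-1/k})$. ∎

## 6 REFINEMENTS OF BINARY POSSIBILISTIC UTILITY

A relation *refines* PU if $PU(\pi)<PU(\pi')$ implies $\pi\prec\pi'$. When there are many consequences, PU must give the same value to many of them. Our criteria can be inserted in the corresponding equivalence class, provided that this value is not $\langle1,1\rangle$.

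**Theorem 4** *Let $0\leq a<k$ and $b\geq2$. Assume that the basic utility assignment $u$ takes the value $\langle1,v_a\rangle$ on exactly $b+1$ consequences. Under Condition $(R)$, PU then has an admissible refinement of height at least $H(b,k-a)$. The same holds for the value $\langle v_a,1\rangle$.*

**Proof.** By symmetry we treat $\langle1,v_a\rangle$. Let $B$ be the set of consequences with this value. Let $\precsim_0$ be an admissible relation of height $H(b,k-a)$ on the lotteries over $B$ with scale $\{0,v_{a+1},\ldots,v_k\}$.

For $\pi\in\Pi(X)$, let $\pi^\circ$ be obtained by replacing every degree at most $v_a$ by 0. Let $G$ be the set of lotteries $\pi$ such that $PU(\pi)=\langle1,v_a\rangle$ and $\pi^\circ$ is supported in $B$. We rank lotteries by PU first. Inside the class $\langle1,v_a\rangle$, we place $G$ strictly below the other lotteries, and we compare $\pi,\pi'\in G$ by $\pi^\circ\precsim_0\pi'^\circ$. All other ties of PU are kept.

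This relation refines PU and satisfies $(B1)$, $(B2)$ and $(O)$. It contains a copy of $\precsim_0$, which gives the height.

It remains to prove $(C3)$. Let $\pi\precsim\pi'$, $\sigma=[\lambda/\pi,\mu/\rho]$ and $\sigma'=[\lambda/\pi',\mu/\rho]$. Since $PU(\sigma)\leq PU(\sigma')$, we may assume that these values are equal and that $\sigma'\in G$. We must show that $\sigma\in G$ and $\sigma^\circ\precsim_0\sigma'^\circ$.

Case 1: $\lambda\leq v_a$. Then $\sigma^\circ=\sigma'^\circ$, and both claims follow.

Case 2: $\lambda>v_a$. As $\sigma'^\circ$ is supported in $B$, so is $\pi'^\circ$. Hence $PU(\pi')\leq\langle1,v_a\rangle$. As the second component of $PU(\sigma)$ is $v_a$, that of $PU(\pi)$ is at most $v_a$. Hence $PU(\pi)\geq\langle1,v_a\rangle$. Both values therefore equal $\langle1,v_a\rangle$, and $\pi'\in G$. From $\pi\precsim\pi'$ we get $\pi\in G$ and $\pi^\circ\precsim_0\pi'^\circ$. If $\mu\leq v_a$, then $\sigma^\circ=\pi^\circ$ and $\sigma'^\circ=\pi'^\circ$, and we are done. If $\mu>v_a$, then $\rho^\circ$ is supported in $B$, so $\sigma\in G$, and $(C3)$ for $\precsim_0$ gives $\sigma^\circ\precsim_0\sigma'^\circ$. ∎

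For instance, fix $k$ and let $u$ spread the consequences evenly over $U_V$. Taking $a=0$, we obtain admissible refinements of PU of height $\Theta(m^k)$. By Theorem 1, this order cannot be exceeded.

## 7 CONCLUSION

We have bounded the length of the strict rankings that are compatible with max-min reduction, transitivity and weak independence, when consequences are totally ordered. The bound is asymptotically exact for a fixed scale, and it has the right order for a fixed set of consequences. The reduction rule thus leaves room for far longer rankings than PU provides.

This gain has a cost. Our criteria are partial preorders, and by Lemma 2 they tie some profiles that dominance separates. Height counts successive strict improvements. It does not measure the proportion of pairs that are ranked, and we make no claim about that proportion.

Two quantitative questions remain open. The first is the leading constant for fixed $m$. The second is the exponential rate when $m$ and $k$ grow together: for $m=2k$, our bounds place its base between 3 and 4.
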